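# Optimal Almost Sure Rates at Almost Every Point for Nonparametric Regression under Identically Distributed α-Mixing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider identically distributed α-mixing samples with $E|Y|^r<\infty$, $r>1$, whose regression function satisfies the smoothness condition of order $q$ of Yao and Du along dyadic partitions. Under geometric mixing, a suitably tuned modified partitioning estimate converges almost surely, at almost every point, at the rates
$$\Big(\frac{(\log\log n)^2}{n}\Big)^{\frac q{2q+1}},\qquad \Big(\frac{\log n\,\log\log n}{n}\Big)^{\frac q{2q+1}},\qquad \Big(\frac{\log n}{n}\Big)^{\frac{q(r-1)}{qr+r-1}}$$
for $r>2$, $r=2$ and $r<2$ respectively. No estimate has a rate of smaller order for all such samples. Stationarity removes the square from the first rate and does not improve the other two. When $\alpha(h)=O(h^{-a})$ with $a>1$, a series test decides which regular rates are attainable.

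**Keywords** nonparametric regression; modified partitioning estimate; almost sure rate; lower bound; α-mixing.

**MR Subject Classification** 62G08; 62G20; 60F15

## 1. Introduction and some lemmas

Consider random pairs $(X_i,Y_i)$, $i\ge1$, in $R^d\times R$, each distributed as $(X,Y)$, where $E|Y|^r<\infty$ for some $r>1$. Stationarity is not assumed, and the law $F$ of $X$ is arbitrary. We ask how fast $m(x)=E(Y|X=x)$ can be estimated, almost surely at $F$-almost every $x$.

The modified (truncated) partitioning estimate was studied for independent samples in [1] and for φ-mixing samples in [2]. For geometrically α-mixing samples, Yao and Du [3] gave the rate $n^{-3q(r-1)/(8(r+1)(q+1))}$ up to a logarithm. At $q=1$, $r=2$ their exponent is $1/16$, and the optimal one is $1/3$.

For independent data, optimal rates in probability go back to Stone [4]. Härdle [5] proved laws of the iterated logarithm, and Ben-Hamou and Guyader [6] found optimal deviation bounds at a fixed sample size. Under α-mixing, Hansen [7] obtained uniform almost sure rates with a factor $\log n$, assuming stationarity, $r>2$ and bounds involving joint densities. Lovas and Tukora [8] give deviation upper bounds for median-of-means estimates from identically distributed heavy-tailed samples. For a single mean, sharp strong laws are due to Berbee [9] and Rio [10].

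We determine the best rate, with all its logarithmic factors, under the moment and mixing hypotheses of [3], and also under summable polynomial mixing. The lower bounds hold for every estimate, and the unfavourable process does not depend on $n$ or $x$. We know of no earlier result that identifies these rates. In particular, the iterated logarithm rate of independent data can fail at almost every point even when $Y$ is bounded and the mixing is geometric.

Several ideas are borrowed. Summing variances over space to avoid joint densities comes from Rio [11] and Viennet [12]. Lemmas 2 and 4 below are versions, summed over cells, of Rio's maximal and Fuk–Nagaev inequalities [10, 11]; Lemma 3 replaces his coupling. Rare long runs are standard extremal examples for mixing sequences [9, 10]. Random signs at infinitely many scales were used for lower bounds in [13], and our change of measure is in the spirit of Farrell [14].

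Let $\alpha(h)$ be the supremum of $|P(B\cap B')-P(B)P(B')|$ over all $t$, all events $B$ determined by the pairs up to time $t$, and all events $B'$ determined by the pairs from time $t+h$ on. We use one of two hypotheses:

**(G)** $\alpha(h)=O(\rho^h)$ for some $\rho<1$. In this case we set $1/a=0$.

**(P)** $\alpha(h)=O(h^{-a})$ for a given $a>1$.

Let $\mathcal A_0$ be the partition of $R^d$ into unit cubes. Obtain $\mathcal A_{j+1}$ by halving each cell of $\mathcal A_j$, taking the coordinates cyclically. The cell $A_j(x)$ containing $x$ has volume $2^{-j}$. For $0<q\le1$, the smoothness condition of [3] reads
$$\int_{A_j(x)}|m(t)-m(x)|\frac{F(\mathrm dt)}{F(A_j(x))}=O(2^{-jq}),\quad j\to\infty,\quad\text{a.e. }[F].\tag{1.1}$$

Rates are described by a sequence $\Lambda$ that is *regular*, meaning that
$$1\le\Lambda_1\le\Lambda_2\le\cdots,\qquad \Lambda_{k+1}/\Lambda_k\to1 .$$
Put
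$$\gamma=\frac1a+\frac2r,\qquad p=\max\Big\{2,\frac r{r-1}\Big(1+\frac1a\Big)\Big\},\qquad \psi_k=\Big(\frac{\Lambda_k}{2^k}\Big)^{\frac q{1+pq}},\qquad b_k=\psi_k^{-\frac1{r-1}}.$$
Thus $p=2$ exactly when $\gamma\le1$. Let $j_k$ be the least $j\ge0$ with $2^{-jq}\le\psi_k$, and write $v_k=2^{-j_k}$ and $B_k(x)=A_{j_k}(x)$. The ratio $\psi_{k+1}/\psi_k$ has a limit in $(0,1)$, and
$$N_k:=2^kv_k\asymp\Lambda_k\psi_k^{-p}.\tag{1.2}$$
With $k=k(n)=\lceil\log_2n\rceil$ and $0/0=0$, the estimate is
$$\widetilde m_n(x)=\frac{\sum_{i\le n}\mathbf 1_{B_k(x)}(X_i)\,Y_i\mathbf 1(|Y_i|\le b_k)}{\sum_{i\le n}\mathbf 1_{B_k(x)}(X_i)}.$$

We prove that the rate $\psi_{k(n)}$ is attainable if and only if the following **condition (C)** holds.

| | $\gamma<1$ | $\gamma=1$ | $\gamma>1$ |
|---|---|---|---|
| (G) | $\liminf\Lambda_k/\log^2k>0$ | $\liminf\Lambda_k/(k\log k)>0$ | $\liminf\Lambda_k/k>0$ |
| (P) | $\sum\Lambda_k^{-a}<\infty$ | $\sum k\Lambda_k^{-a}<\infty$ | $\sum\Lambda_k^{-a}<\infty$ |

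Since $k\asymp\log n$, the first row gives the rates in the abstract. No result of [3] is used. (The bound in its Lemma 3, as printed, is free of $n$ and so conflicts with the central limit theorem.)

The following notation is used throughout:

1. $C,c$ are positive constants whose values may change.
2. $Q_Z(u)=\inf\{y\ge0:P(Z>y)\le u\}$ for $Z\ge0$.
3. $\alpha(0)=1$ and $\alpha^{-1}(u)=\#\{h\ge0:\alpha(h)>u\}$. This is at most $C\log(e/u)$ under (G) and $Cu^{-1/a}$ under (P).

**Lemma 1** *Let $U,V$ be square integrable random elements of a separable Hilbert space, with mixing coefficient at most $\alpha_0\le1$. Then, with an absolute constant $C$,*
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\int_0^{\alpha_0}Q_{\|U\|}Q_{\|V\|}\,\mathrm du .$$

**Proof** This is Lemma 2 of [15]. □

For Lemmas 2 and 4, fix $n$, $b>0$ and a finite family $\mathcal C$ of disjoint Borel sets. For $A\in\mathcal C$ put $\zeta_i(A)=Y_i\mathbf 1(|Y_i|\le b)\mathbf 1_A(X_i)$ and
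$$S_t(A)=\sum_{i\le t}(\zeta_i(A)-E\zeta_i(A)),\quad S^*(A)=\max_{t\le n}|S_t(A)|,\quad V(A)=\sum_{i,t\le n}|\mathrm{Cov}(\zeta_i(A),\zeta_t(A))|.$$
We regard $\zeta_i$ as a Euclidean vector indexed by $\mathcal C$. It has at most one nonzero coordinate.

**Lemma 2** *With $Q=Q_{\|\zeta_1\|}$,*
$$\sum_AV(A)+\sum_AES^*(A)^2\le Cn\int_0^1\alpha^{-1}Q^2\,\mathrm du .$$

**Proof** Multiply $\zeta_i(A)$ by the sign of its covariance with $\zeta_t(A)$. Lemma 1 then gives
$$\sum_A|\mathrm{Cov}(\zeta_i(A),\zeta_t(A))|\le C\int_0^{\alpha(|t-i|)}Q^2 .$$
Summing over $i,t$ bounds $\sum_AV(A)$.

Next, working coordinatewise, put $Z_t=\zeta_t-E\zeta_t$ and $M_t=\max(0,S_1,\dots,S_t)$. Sum the inequalities $M_t^2-M_{t-1}^2\le2S_t(M_t-M_{t-1})$ by parts and use $2S_nM_n\le M_n^2/2+2S_n^2$. This gives Garsia's inequality
$$M_n^2\le4S_n^2-4\sum_{i<t\le n}(M_i-M_{i-1})Z_t .$$
The vector $M_i-M_{i-1}$ is determined at time $i$, and its norm is at most $\|\zeta_i\|+\int_0^1Q$. By Lemma 1,
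$$|E\langle M_i-M_{i-1},Z_t\rangle|\le C\int_0^{\alpha(t-i)}\Big(Q+\int_0^1Q\Big)Q\le C\int_0^{\alpha(t-i)}Q^2,$$
where the last step uses that $Q$ is nonincreasing. Sum over $i<t$, note that $ES_n(A)^2\le V(A)$, and repeat for $-S$. □

**Lemma 3** *Let $U_1,\dots,U_\mu$ be random vectors indexed by $\mathcal C$, with $\sum_A|U_i(A)|\le\beta_i$ for constants $\beta_i$. Suppose that for every $j$ the mixing coefficient between $(U_i)_{i\le j}$ and $(U_i)_{i>j}$ is at most $\alpha_0$. Let $U_1',\dots,U'_\mu$ be independent, with $U_i'\overset{\mathrm d}=U_i$. Given numbers $z_A$, put*
$$G_A(U)=\max\Big\{z_A,\ \max_{t\le\mu}\sum_{i\le t}U_i(A)\Big\}.$$
*Then*
$$\Big|\sum_AEG_A(U)-\sum_AEG_A(U')\Big|\le C\alpha_0\log(2\mu)\sum_i\beta_i .$$

**Proof** Cut $\{1,\dots,\mu\}$ in half and make the halves independent, keeping the law of each. Repeat inside each piece. After $\lceil\log_2\mu\rceil$ rounds we reach $U'$. It suffices to show that cutting an interval $I$ into $I_1,I_2$ changes $\sum_AEG_A$ by at most $C\alpha_0\sum_{i\in I}\beta_i$.

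The vectors outside $I$ are independent of those inside, so we fix them. Let $j=\max I_1$ and $T_t=\sum_{i\le t}U_i(A)$. Then $G_A=T_j+\max(\Phi_A,\Psi_A)$, where
$$\Phi_A=\max(z_A,T_1,\dots,T_j)-T_j,\qquad\Psi_A=\max_{t>j}(T_t-T_j).$$
Here $T_j$ and $\Phi_A$ depend only on the vectors in $I_1$, and $\Psi_A$ only on those in $I_2$. Comparing the distribution functions of the maximum before and after the cut, we find that the change equals
$$\sum_A\int\mathrm{Cov}\big(\mathbf 1(\Phi_A\le y),\mathbf 1(\Psi_A\le y)\big)\,\mathrm dy.\tag{1.3}$$

Let $\Phi_A^0$ be the value of $\Phi_A$ when the vectors in $I$ vanish. Since $\Phi_A$ is 1-Lipschitz in each $U_i(A)$, the function $(A,y)\mapsto\mathbf 1(\Phi_A\le y)-\mathbf 1(\Phi_A^0\le y)$ has squared norm
$$\sum_A|\Phi_A-\Phi_A^0|\le\sum_{i\in I}\beta_i$$
in $L^2(\mathcal C\times R)$. The same holds for $\Psi$. Subtracting these nonrandom indicators does not change (1.3), so Lemma 1 gives the required bound. □

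**Lemma 4** *Let $\lambda_A\ge\lambda>0$ and $s\ge1$, and suppose that $g=\lfloor\lambda/(4sb)\rfloor\ge1$. Then*
$$\sum_A\lambda_AP(S^*(A)>5\lambda_A)\le4\sum_A\lambda_A\Big(1+\frac{\lambda_A^2}{2sV(A)}\Big)^{-s}+C\alpha(g)\,bn\log(2n).$$

**Proof** Divide $\{1,\dots,n\}$ into blocks of length $g$, the last possibly shorter. Any part of a block contributes at most $2gb\le\lambda_A/(2s)$ to $|S_t(A)|$. Consider the four sequences formed by the odd block sums, the even block sums, and their negatives. If $S^*(A)>5\lambda_A$, then the largest partial sum $M_A$ of one of them exceeds $2\lambda_A$.

Each sequence satisfies Lemma 3 with $\alpha_0=\alpha(g)$ and $\sum\beta_i\le2bn$. Moreover,
$$\lambda_A\mathbf 1(M_A>2\lambda_A)\le\lambda_A+\max(\lambda_A,M_A)-\max(2\lambda_A,M_A)\le\lambda_A\mathbf 1(M_A>\lambda_A).$$
Two applications of Lemma 3 therefore give
$$\sum_A\lambda_AP(M_A>2\lambda_A)\le\sum_A\lambda_AP(M'_A>\lambda_A)+C\alpha(g)bn\log(2n),$$
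where $M_A'$ is formed from independent blocks. These are centred, bounded by $B=\lambda_A/(2s)$, and have total variance at most $V(A)$. The maximal form of Bennett's inequality gives
$$P(M_A'>\lambda_A)\le\exp\Big\{-\frac{\lambda_A}{2B}\log\Big(1+\frac{\lambda_AB}{V(A)}\Big)\Big\},$$
which proves the lemma. □

## 2. Rates attained by the modified partitioning estimate

**Theorem 2.1** *Let the pairs $(X_i,Y_i)$ be identically distributed, with $E|Y|^r<\infty$, $r>1$. Assume (1.1) and one of (G), (P). Let $\Lambda$ be regular, and suppose that either*

*(i) condition (C) holds, or*

*(ii) the sequence is stationary, $\gamma<1$ and $\liminf\Lambda_k/\log k>0$.*

*Then*
$$\widetilde m_n(x)-m(x)=O(\psi_{k(n)})\quad\text{a.s.},\quad\text{a.e. }[F].$$

**Proof** For $H\ge1$, let $\mathcal C_k$ be the finite family of cells $A\in\mathcal A_{j_k}$ with
$$F(A)\ge v_k/H,\qquad E|Y|^r\mathbf 1_A(X)\le HF(A).$$
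For almost every $x$ there is an integer $H$ such that $B_k(x)\in\mathcal C_k$ for all $k$. Indeed, within a unit cube, the maximal cells violating the first inequality have total $F$-measure at most $1/H$. The ratios in the second inequality form a nonnegative martingale, which is bounded almost everywhere.

Fix $H$, and use the notation of Lemma 2 with $n=2^k$, $b=b_k$ and $\mathcal C=\mathcal C_k$. We shall find $M\ge1$ such that
$$\Sigma_k:=\sum_{A\in\mathcal C_k}F(A)\,P\big(S^*(A)>5M2^kF(A)\psi_k\big)\quad\text{is summable.}\tag{2.1}$$

This suffices. By the Borel–Cantelli lemma, for almost every such $x$ and $A=B_k(x)$, we have $S^*(A)=O(2^kF(A)\psi_k)$ almost surely. Also
$$\Big|\frac{E\zeta_1(A)}{F(A)}-m(x)\Big|\le O(v_k^q)+Hb_k^{1-r}=O(\psi_k).$$
Hence for $2^{k-1}<n\le2^k$ the numerator of $\widetilde m_n(x)$ is $nF(A)(m(x)+O(\psi_k))$. The same argument with $Y\equiv1$ shows that the denominator is $nF(A)(1+O(\psi_k))$.

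Below, $k$ is large, and constants do not depend on $k$ or $M$.

*The case $\gamma>1$.* Take $M=1$ and $\kappa=r(\gamma-1)>0$. By (1.2), $N_k\psi_k^2\asymp\Lambda_kb_k^\kappa$. Chebyshev's inequality and Lemma 2 give
$$\Sigma_k\le\frac{C\,\Gamma_k}{\Lambda_kb_k^\kappa},\qquad\Gamma_k=\int_0^1\alpha^{-1}\min(Q_{|Y|},b_k)^2\,\mathrm du=\int_0^{b_k}2y\int_0^{P(|Y|>y)}\alpha^{-1}(u)\,\mathrm du\,\mathrm dy .$$
The numbers $w_i=2^{ir}P(|Y|>2^i)$, $i\ge0$, are summable. Since $b_k$ grows geometrically, so are the numbers
$$W_k=b_k^{-\kappa}+\sum_{2^i\le b_k}(2^i/b_k)^\kappa w_i .$$
Split the $y$-integral at the powers of 2.

Under (G), for $y\in[2^i,2^{i+1}]$, split the inner integral at $8^{-i}$. This gives $\Gamma_k\le C+Ck\sum_{2^i\le b_k}2^{i\kappa}w_i$, and so $\Sigma_k\le CkW_k/\Lambda_k$.

Under (P) we get $\Gamma_k\le C+C\sum_{2^i\le b_k}2^{i\kappa}w_i^{1-1/a}$. The inequalities of Hölder and Young then give
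$$\Sigma_k\le C\Lambda_k^{-1}W_k^{1-1/a}\le C(\Lambda_k^{-a}+W_k).$$
In both cases (C) implies (2.1).

*The case $\gamma\le1$.* Put $\nu(A)=V(A)/(2^kF(A))$. Let $\eta=\eta(z)$ be the total $F$-measure of the cells of $\mathcal C_k$ with $\nu(A)>z$, and suppose $\eta>0$. Lemma 2, applied to these cells alone, gives
$$z\eta\le C\int_0^\eta\alpha^{-1}Q^2,\qquad\text{where}\quad\int Q^r\le H\eta,\quad Q\le b_k .$$

If $\gamma<1$, Hölder's inequality bounds the integral by
$$(H\eta)^{2/r}\Big(\int_0^\eta(\alpha^{-1})^{r/(r-2)}\Big)^{1-2/r}.$$
If $\gamma=1$, split it at $u_0=\eta b_k^{-r}$ and use $Q\le b_k$ below $u_0$. Above $u_0$, use Hölder's inequality under (P) and $\alpha^{-1}\le\alpha^{-1}(u_0)$ under (G). Here $\log(1/u_0)\le Ck$, since $\eta\ge v_k/H$. We obtain
$$z\le\begin{cases}C\log(e/\eta(z))&\text{under (G), }\gamma<1,\\ Ck&\text{under (G), }\gamma=1,\\ C\eta(z)^{-1/a}&\text{under (P), }\gamma<1,\\ C(k/\eta(z))^{1/a}&\text{under (P), }\gamma=1.\end{cases}\tag{2.2}$$

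Now apply Lemma 4 with $\lambda_A=M2^kF(A)\psi_k$ and $\lambda=MN_k\psi_k/H$, and divide by $M2^k\psi_k$. Since $N_k\psi_k^2\asymp\Lambda_k$,
$$\Sigma_k\le4\sum_AF(A)\Big(1+\frac{c_1M^2\Lambda_k}{s\,\nu(A)}\Big)^{-s}+Ck\,b_k^r\alpha(g),\qquad g\asymp\frac{M\Lambda_kb_k^{r-2}}s .\tag{2.3}$$
In each application below, $g\to\infty$.

Under (G), take $s=2\log_2k$. Condition (C) gives $g\ge cMk$, so the last term is summable for large $M$. The cells with $\nu(A)\le c_1M^2\Lambda_k/s$ contribute at most $4k^{-2}$ to the first term. By (2.2) and (C), for large $M$ the other cells have total measure at most $Ck^{-2}$ when $\gamma<1$, and there are none when $\gamma=1$.

Under (P), take $s=2a$ and $M=1$. The last term is at most $Ck\Lambda_k^{-a}b_k^{ra(\gamma-1)}$. The first is at most
$$C\int_0^1z^{2a-1}\eta(c\Lambda_kz)\,\mathrm dz .$$
By (2.2), this is $O(\Lambda_k^{-a})$ when $\gamma<1$ and $O(k\Lambda_k^{-a})$ when $\gamma=1$. This proves (2.1) under (i).

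*The stationary case (ii).* Now
$$\nu(A)\le\nu_k^\circ(A):=\frac2{F(A)}\sum_{h\ge0}|\mathrm{Cov}(\zeta_1(A),\zeta_{1+h}(A))|.$$
Among all cells $A$ such that $A\in\mathcal C_k$ and $\nu_k^\circ(A)>z$ for some $k$, select the maximal ones, each with one such $k$. They are disjoint. The covariance bound in the proof of Lemma 2 allows a different truncation level in each cell, and the proof of (2.2) for $\gamma<1$ did not use that level. So (2.2) holds for the measure of every finite union of selected cells, and hence for their whole union. This measure tends to 0 as $z\to\infty$.

We may therefore fix $z$ and keep only the cells with $\nu(A)\le z$. Take $s=2\log_2k$ in (2.3). For large $M$ the first term is at most $4k^{-2}$. The second decays geometrically, because $\gamma<1$. □

## 3. Lower bound for arbitrary estimates

An estimate is any function $\widehat m_n(x)$ that is jointly measurable in $x$ and the first $n$ pairs.

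**Theorem 3.1** *Fix $d\geq1$, $0<q\le1$, $r>1$ and one of (G), (P). Let $\Lambda$ be a regular sequence for which (C) fails. For any estimates $\widehat m_n$ there is an identically distributed sequence, with $X$ uniform on $[0,1)^d$, that satisfies $E|Y|^r<\infty$, (1.1) and the chosen mixing hypothesis, and for which*
$$\limsup_{n\to\infty}\frac{|\widehat m_n(x)-m(x)|}{\psi_{k(n)}}=\infty\quad\text{a.s.},\quad\text{a.e. }[F].\tag{3.1}$$
*It can be chosen with the following further properties.*

*(i) If $qd<1$, then $m$ is Hölder continuous of order $qd$.*

*(ii) If $\gamma<1$, then $|Y|\le1$. If also $\liminf\Lambda_k/\log k=0$, the pairs are independent.*

*(iii) Under (G) with $r\le2$, the sequence is stationary.*

**Proof** Multiplying $\Lambda_k$ by a factor that increases to infinity slowly enough preserves all the hypotheses. It is therefore enough to make the limit superior in (3.1) positive.

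*Step 1. Parameters.* Let $\bar\alpha(h)=e^{-ch}$ under (G) and $\bar\alpha(h)=h^{-a}$ under (P). In Step 4 we choose a set $\mathcal K$ of indices, numbers $\eta_k\in(0,1]$, and nonnegative functions $y,\ell_k$ on $[0,1)$. Writing
$$\sigma_k^2=\int_0^1y^2\ell_k\,\mathrm du\in(0,\infty),\qquad\tau_k=\psi_k\,y\,\ell_k/\sigma_k^2,$$
we shall have, with $k$ ranging over $\mathcal K$:

(a) $\int_0^1y^r\min\{1,\sum_k\eta_k\mathbf 1(\ell_k>0)\}\,\mathrm du<\infty$;

(b) $\eta_k\,\mathrm{Leb}\{\ell_k>h\}\le C\bar\alpha(h)$ for all $k$ and all real $h\ge1$;

(c) $\sum_k\tau_k$ is bounded;

(d) $\sum_k\eta_k\chi_k=\infty$, where $\chi_k=\exp(-\varepsilon_0N_k\psi_k^2/\sigma_k^2)$ for some $\varepsilon_0>0$.

The response will have size $y(u)$, where $u$ is an auxiliary uniform variable. Near time $2^k$, observations in a region of volume about $\eta_k$ will be repeated about $\ell_k(u)$ times, which raises the effective noise variance there to $\sigma_k^2$.

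Restrict $\mathcal K$ to a suitable residue class modulo a large integer, and drop finitely many indices. This keeps (a)–(d), and ensures that $j_{k'}\ge j_k+2d$ and $\psi_{k'}\le\psi_k/3$ for $k<k'$ in $\mathcal K$.

The *core* of a cell is the product of the middle halves of its sides. Let $E_k$ be a union of $\lfloor\eta_k/v_k\rfloor$ cells of $\mathcal A_{j_k}$ in $[0,1)^d$, and put
$$\mathcal K(x)=\{k\in\mathcal K:\ x\in E_k\text{ and }x\text{ lies in the core of }B_k(x)\}.$$
If $x$ and the sets $E_k$ are chosen uniformly and independently, the events $\{k\in\mathcal K(x)\}$ are independent, with probabilities at least $2^{-d}(\eta_k-v_k)$. Since $\sum v_k<\infty$, condition (d) and Fubini's theorem let us fix the $E_k$ so that
$$\sum_{k\in\mathcal K(x)}\chi_k=\infty\quad\text{for almost every }x\in[0,1)^d.\tag{3.2}$$

*Step 2. The sample.* If $qd\ge1$, put $\phi_k\equiv1$. Otherwise let $\phi_k$ take values in $[0,1]$, vanish on the boundaries of the cells of $\mathcal A_{j_k}$, equal 1 on their cores, and have Lipschitz constant $O(2^{j_k/d})$.

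Give each pair $(k,A)$, $A\in\mathcal A_{j_k}$, a sign $\theta_{k,A}$, and write $\theta_k(x)=\theta_{k,B_k(x)}$. For $\omega=(x,u)\in[0,1)^{d+1}$ put
$$f_\theta(\omega)=\varepsilon\sum_k\theta_k(x)\phi_k(x)\mathbf 1_{E_k}(x)\tau_k(u).$$
By (c), $|f_\theta|\le1/2$ for small $\varepsilon>0$. Let $R(\omega)=y(u)$ if $x\in E_k$ and $\ell_k(u)>0$ for some $k$, and $R(\omega)=0$ otherwise.

A *mark* $\omega$ produces the observation $(x,\xi R(\omega))$, where $\xi=\pm1$ has mean $f_\theta(\omega)$. Let $(X,Y)$ be produced by a uniform mark. Then $E|Y|^r<\infty$ by (a). Since $\int y\tau_k=\psi_k$,
$$m(x)=\varepsilon\sum_k\psi_k\theta_k(x)\phi_k(x)\mathbf 1_{E_k}(x).\tag{3.3}$$
If $\phi_k\equiv1$, the oscillation of $m$ on a cell of $\mathcal A_j$ is at most $2\varepsilon\sum_{j_k>j}\psi_k\le C2^{-jq}$. If $qd<1$, then
$$|m(t)-m(x)|\le C\sum_k2^{-qj_k}\min(1,2^{j_k/d}|t-x|)\le C|t-x|^{qd}.$$
Thus (1.1) and (i) hold.

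To introduce dependence, divide time into the windows $\{1\}$ (number 0) and $(2^{i-1},2^i]$ (number $i\ge1$), with lengths $n_i$. For a small constant $c_0\le1$, let $L_i(\omega)$ be the largest power of 2 not exceeding
$$\min\Big\{n_i,\ \max\Big(1,\ c_0\sup_{k\ge i}2^{(i-k)/2}\ell_k(u)\mathbf 1_{E_k}(x)\Big)\Big\}.$$
For a uniform mark and $h\ge1$, (b) gives
$$P(L_i>h)\le C\sum_{l\ge0}\bar\alpha(2^{l/2}h/c_0)\le C\bar\alpha(h/c_0).\tag{3.4}$$
Fix $c_0$ so that $P(L_i=1)\ge1/2$ for all $i$.

Independently for each dyadic subinterval $I$ of each window $i$, draw a mark $\omega_I$ uniformly from $\{L_i\le|I|\}$. Call $I$ *active* if $L_i(\omega_I)=|I|$, and in that case draw its sign $\xi_I$. Singletons are always active. Let $(X_t,Y_t)$ be the observation produced by the longest active interval containing $t$.

That interval has length $2^l$ with probability
$$\frac{P(L_i=2^l)}{P(L_i\le2^l)}\prod_{l'>l}\frac{P(L_i\le2^{l'-1})}{P(L_i\le2^{l'})}=P(L_i=2^l),$$
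and its mark is then uniform on $\{L_i=2^l\}$. So the mark used at time $t$ is uniform, and the pairs are identically distributed.

Some interval containing both $t$ and $t+h$ is active with probability at most $\sup_iP(L_i>h)$. Outside this event, deleting all such intervals changes nothing. After the deletion, the observations up to $t$ are independent of those from $t+h$ on. Hence $\alpha(h)\le3\sup_iP(L_i>h)$, and (3.4) gives the mixing hypothesis.

*Step 3. Every estimate errs infinitely often.* Take the signs $\theta_{k,A}$ independent and symmetric, and fix $x$ satisfying (3.2). For $k\in\mathcal K(x)$, subtract from $\widehat m_{2^k}(x)$ the terms of (3.3) with index less than $k$, and let $\widehat\theta_k\in\{-1,1\}$ be the sign of the result. Since $\sum_{k'\in\mathcal K,\,k'>k}\psi_{k'}\le\psi_k/2$,
$$\widehat\theta_k\ne\theta_k(x)\quad\Longrightarrow\quad|\widehat m_{2^k}(x)-m(x)|\ge\varepsilon\psi_k/2.\tag{3.5}$$

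Fix $K$ and consider only indices $k\ge K$ in $\mathcal K(x)$. Let $G$ be the event that all the $\widehat\theta_k$ are correct, $G_k$ the event that they are correct up to and including $k$, and $\Omega_k$ the event that the first error is at $k$.

Let $\theta'$ be $\theta$ with $\theta_k(x)$ reversed. With the data held fixed, this reversal exchanges $G_k$ and $\Omega_k$. Therefore
$$P(\Omega_k)=E(\mathbf 1_{G_k}\Pi_k),\qquad\Pi_k=\prod_I\frac{1+\xi_If_{\theta'}(\omega_I)}{1+\xi_If_\theta(\omega_I)},$$
where the product is over the active intervals in windows $0,\dots,k$. By the Cauchy–Schwarz inequality,
$$P(G)^2\le P(\Omega_k)\,E\Pi_k^{-1}.\tag{3.6}$$

Given $\theta$ and the marks, the factors of $\Pi_k^{-1}$ are independent, with means
$$1+\frac{(f_\theta-f_{\theta'})^2}{1-f_{\theta'}^2}\le1+6\varepsilon^2D_k(\omega_I),\qquad D_k(x',u)=\mathbf 1_{B_k(x)}(x')\tau_k(u)^2 .$$
The marks are independent, and their densities are at most 2. Window $i$ contains $n_i/2^l$ dyadic intervals of length $2^l$. Consequently
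$$\log E\Pi_k^{-1}\le12\varepsilon^2\sum_{i\le k}\int\frac{n_iD_k}{L_i}\,\mathrm d\omega .$$
Where $D_k>0$ we have $n_i/L_i\le1+C2^{(i+k)/2}/\ell_k$. Also $\int_{\{\ell_k>0\}}\tau_k^2/\ell_k=\psi_k^2/\sigma_k^2$. Hence
$$\log E\Pi_k^{-1}\le C\varepsilon^2\big(kv_k+N_k\psi_k^2/\sigma_k^2\big).\tag{3.7}$$

For small $\varepsilon$ this gives $E\Pi_k^{-1}\le C/\chi_k$. The events $\Omega_k$ are disjoint, so (3.2) and (3.6) force $P(G)=0$. Since $K$ was arbitrary, errors occur infinitely often almost surely. By (3.5) and Fubini's theorem, some fixed $\theta$ makes the limit superior in (3.1) at least $\varepsilon/2$, almost surely for almost every $x$.

*Step 4. Choice of the parameters.* The intervals $\Delta$ below have summable lengths. After finitely many indices are dropped, they can be placed disjointly in $[0,1)$. Functions are zero where not specified.

Under (P) with $\gamma\ge1$, let $e_k$ be the minimum of 1 and the $k$th term of the divergent series in (C), and put $\Theta_k=1+e_1+\dots+e_k\le k+1$. The Abel–Dini theorem gives
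$$\sum e_k/\Theta_k=\infty,\qquad\sum e_k/\Theta_k^{1+\delta}<\infty\quad(\delta>0).\tag{3.8}$$

**The case $\gamma<1$.** Take $y\equiv1$ and $\ell_k$ constant. Then (a) and (c) hold, $|Y|\le1$, and $N_k\psi_k^2/\sigma_k^2\asymp\Lambda_k/\ell_k$.

- Under (P), take $\ell_k=\Lambda_k$ and $\eta_k=\Lambda_k^{-a}$. Then (b) and (d) are immediate.
- Under (G), take $\ell_k=\log k$ and $\eta_k=k^{-1/2}$, which gives (b). For infinitely many $K$ we have $\Lambda_K\le\log^2K$. The indices in $(K/2,K]$ then contribute at least $cK^{1/2-C\varepsilon_0}$ to the series in (d), which diverges for small $\varepsilon_0$.
- If $\liminf\Lambda_k/\log k=0$, take $\ell_k=\eta_k=1$ instead. The same argument gives (d). Now $L_i\equiv1$, so the pairs are independent. This proves (ii).

**The case $\gamma>1$.** For numbers $1\le s_k\le k+1$, take an interval $\Delta_k$ of length $u_k=s_kb_k^{-r}$. On it put $y=b_k/s_k$ and $\ell_k=h_k$, a constant. Then $\tau_k=\mathbf 1_{\Delta_k}$, which gives (c). The integral in (a) is $\sum\eta_ks_k^{1-r}$, and $N_k\psi_k^2/\sigma_k^2=N_ku_k/h_k$.

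- Under (P), take $s_k=\Theta_k^{1/(a+1)}$, $\eta_k=e_k/\Theta_k$ and $h_k=(\eta_ku_k)^{-1/a}$. Then (b) is immediate and (a) follows from (3.8).
- Under (G), take $s_k=k/\Lambda_k$, $\eta_k=1$ and $h_k=k$, along a subsequence on which $\sum s_k^{1-r}<\infty$. Then (a) holds, and (b) follows from $u_k\le Ce^{-ck}$.

In both cases (1.2) gives $N_ku_k/h_k\asymp1$, and $\sum\eta_k=\infty$. So (d) holds.

**The case $\gamma=1$ under (G).** Here $r=2$. Choose integers $K_l$ with $K_{l+1}\ge2K_l$ and $\Lambda_{K_l}\le l^{-2}K_l\log K_l$. For a small $c_2>0$, take $\Delta_l$ of length $l^{-2}e^{-2c_2K_l}$, with $y=e^{c_2K_l}$ on it. For $K_l/2<k\le K_l$ put $\eta_k=1$ and $\ell_k=K_l\mathbf 1_{\Delta_l}$.

Then (a) and (b) hold, and $\sigma_k^2=K_l/l^2$. On $\Delta_l$ we have $\sum\tau_k\le l^2e^{c_2K_l}\sum_{k>K_l/2}\psi_k$, which is bounded for small $c_2$. Finally $N_k\psi_k^2/\sigma_k^2\le C\log K_l$, so the $l$th group of indices contributes at least $cK_l^{1-C\varepsilon_0}$ to the series in (d).

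**The case $\gamma=1$ under (P).** Here $r(1-1/a)=2$. Put $\eta_k=e_k/\Theta_k$ and $\delta_k=\Theta_k^{-1/(a-1)}$. For each integer $j$ with $c_2k<j\le2c_2k$, take $\Delta_{k,j}$ of length $u_{k,j}=2^{-jr}\delta_k/k$. On it put $y=2^j$ and $\ell_k=(\eta_ku_{k,j})^{-1/a}$.

The integral in (a) is at most $C\sum\eta_k\delta_k$, which is finite by (3.8). Condition (b) holds because $u_{k,j}$ is geometric in $j$. On $\Delta_{k,j}$,
$$\tau_k\le\frac{\psi_k}{2^ju_{k,j}}\le\psi_k2^{2c_2kr}k/\delta_k,$$
which is bounded for small $c_2$. Finally,
$$\sigma_k^2\asymp k\,\eta_k^{-1/a}(\delta_k/k)^{1-1/a}=(k/e_k)^{1/a}\ge\Lambda_k .$$
Thus $\chi_k\ge c$, and (d) follows from (3.8).

*Step 5. Proof of (iii).* In both cases with (G) and $r\le2$ we took $\eta_k=1$. The integer-valued function $L=\max(1,\sup_k\ell_k)$ has an exponential tail. After dropping finitely many indices, $P(L=1)\ge1/2$.

Replace the dyadic intervals by a renewal scheme. Draw a uniform mark $\omega_0$, and repeat its observation a uniform number of times in $\{1,\dots,L(\omega_0)\}$. Then draw independent marks $\omega_1,\omega_2,\dots$ with density proportional to $1/L$, and repeat the observation of $\omega_i$ exactly $L(\omega_i)$ times. This is a stationary marked renewal process, and the mark in use at any time is uniform.

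Let $T=L(\omega_1)$. Let $\pi_n$ be the probability of a renewal $n$ steps after a given one, with $\pi_n=0$ for $n<0$. Since $T$ is aperiodic and has an exponential moment, Kendall's theorem [16, Theorem 15.1.1] says that $\pi_n\to1/ET$ geometrically. Given a renewal at $t+i$, where $1\le i\le h/2$, the law of the process from $t+h$ on differs from the stationary law in total variation by at most
$$\sum_{j\ge0}|\pi_{h-i-j}-1/ET|\,P(T>j)=O(e^{-ch}).$$
The probability of no renewal in $(t,t+h/2]$ is also $O(e^{-ch})$. Hence (G) holds.

The first $2^k$ observations use only $\omega_0,\dots,\omega_{2^k}$, and all these marks except $\omega_0$ have density at most $2/L$. If $\Pi_k$ is taken over them, then (3.7) holds again, because $L\ge\ell_k$. The rest of Step 3 is unchanged. □

**Remark 1** Under (G), Theorem 3.1 excludes every rate of smaller order than those in the abstract, whether regular or not. Indeed, if $\Lambda$ is regular and unbounded and $\epsilon_k\downarrow0$, then $\max(1,\max_{i\le k}\epsilon_i\Lambda_i)$ is regular, is at least $\epsilon_k\Lambda_k$, and is $o(\Lambda_k)$.

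**Remark 2** Under (P), the factor $\Lambda_{k(n)}\asymp(\log n)^{1/a}(\log\log n)^c$ is attainable exactly when $c>1/a$, provided $\gamma\ne1$. For $\gamma=1$ the same holds with $(\log n)^{2/a}$ in place of $(\log n)^{1/a}$. We have not treated $a\le1$, nor decided whether stationarity helps under (P) when $\gamma\ge1$.
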